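# On Linear Quadratic Potential Games: A Difference-of-Squares Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour proved that a linear quadratic (LQ) game with decoupled dynamics and decoupled state feedback is potential whenever every two agents give the same weights to the terms that couple them. We prove this theorem directly from the definition by factoring a difference of squares. The proof needs no derivatives, no decomposition of the losses and no auxiliary result, and it exhibits the potential function. By a separate argument, we determine exactly which of these games are potential when every agent's input vector is nonzero. That argument also gives a short proof of the same authors' characterization of scalar two-player games with coupled dynamics.

## 1 Introduction

Vehicles in a formation and firms in a market each steer their own state while paying a cost that depends on everyone's behavior. Linear quadratic (LQ) games are a basic model of such interactions. They are easier to analyze when they are *potential*, meaning that one function records the effect of every unilateral deviation [2].

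The main theorem of Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [1, Theorem 9] gives sufficient conditions for this property when the dynamics and the feedback are decoupled. Their proof rests on the theorem that a vector field with a symmetric Jacobian is a gradient. They turn it into a test on mixed second derivatives, which they compute by the chain rule for every pair of agents and every pair of times.

The simplest earlier argument that we know is by decomposition. One writes each loss as a common function plus a residual, checks that the residual involves only the other agents, and concludes that the common function is a potential. For static games with symmetric pairwise interactions, see Ui [3]. Dynamic versions appear in [5, Theorem 2], [6, Theorems 1 and 2], [8, Theorem 3.1] and recently [10]. The authors of [1] also use this argument to identify their potential function [1, Proposition 11].

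Two further works are close to ours. Zhang et al. [7] observe that decoupled dynamics and local policies turn stage potentials into a potential for a Markov game. Plank and Zhang [9] build exact and approximate potentials for continuous-time LQ games from the rows of the agents' weight matrices.

### 1.1 Contributions

- We prove the main theorem of [1], together with its potential function, by one chain of three equalities (Theorem 2).
- We give necessary and sufficient conditions in all dimensions, assuming nonzero input vectors (Theorem 6). The proof in [1] ends with a discussion of necessity that leaves this question unresolved.
- We give a short proof of the characterization of scalar games with coupled dynamics in [1, Proposition 5] (Proposition 7).

The potential function in Theorem 2 is that of [1]. The observation that a deviation moves only the deviating agent's trajectory is also known [1, 6, 7, 8]. Our simplification lies in the verification. Compared with the proof of Theorem 9 in [1], it removes all calculus. Compared with the decomposition argument, it removes the construction and inspection of the residuals. That argument is already short, so the second saving is modest.

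Section 2 defines the games, and Section 3 contains the whole proof of the main theorem. Section 4, on which that proof does not depend, treats necessity. Section 5 concludes.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$. Superscripts denote agents and subscripts denote time. For a matrix $M$ partitioned by agents, $(M)_{ij}$ is its $(i,j)$ block. Vectors in $\mathbb R^{t_f}$ are indexed by $0,\dots,t_f-1$, and $e_t$ is the corresponding unit vector. Statement numbers in [1] refer to the version with the appendix on additive noise.

## 2 Linear quadratic game setup

### 2.1 Linear quadratic games

Agent $i\in[N]$ has a state $x^i_t\in\mathbb R^{n^i}$ and an action $u^i_t\in\mathbb R$. Under *decoupled dynamics* and *decoupled state feedback*,

$$
x^i_{t+1}=A^ix^i_t+b^iu^i_t,\qquad u^i_t=-k^i_tx^i_t,\qquad 0\le t<t_f. \tag{1}
$$

The agent's decision variable is the sequence of row vectors $\gamma^i=(k^i_0,\dots,k^i_{t_f-1})$. Let $x_t$, $u_t$ and $\gamma$ be the joint state, action and decision variable. The initial state $x_0$ is random with finite second moments, and its components may be dependent.

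Given desired states $d_t$, put $y_t=x_t-d_t$. Agent $i$ minimizes

$$
J^i(\gamma)=\mathbb E\Big[\sum_{t=0}^{t_f}y_t^\top Q^i_ty_t+\sum_{t=0}^{t_f-1}u_t^\top R^i_tu_t\Big], \tag{2}
$$

where $Q^i_t$ and $R^i_t$ are symmetric. In [1] these matrices also satisfy sign conditions, which we do not need.

**Example 1.** In a scalar version of the formation game of [1], $x^i_{t+1}=x^i_t+u^i_t$. Agent $i$ pays $(u^i_t)^2$ for its action and $\sum_j w^{ij}_t(y^i_t-y^j_t)^2$ for the formation error, where $w^{ij}_t\ge0$.

### 2.2 Nash equilibria and potential games

A Nash equilibrium is a joint decision from which no agent can lower its loss by deviating alone.

**Definition 1.** The game is *potential*, with potential function $\Pi$, if

$$
J^i(\gamma)-J^i(\hat\gamma)=\Pi(\gamma)-\Pi(\hat\gamma) \tag{3}
$$

for every $i\in[N]$ and all $\gamma,\hat\gamma$ that differ only in the decision variable of agent $i$.

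## 3 LQ potential games with decoupled dynamics

Let $Q_t$ and $R_t$ be the matrices whose $i$th block rows are those of $Q^i_t$ and $R^i_t$, respectively, for every $i\in[N]$.

**Theorem 2** ([1, Theorem 9]). *Suppose that for all $i,j\in[N]$ and $0\le t<t_f$,*

- (C1) $(Q^i_{t+1})_{ij}=(Q^j_{t+1})_{ij}$,
- (C2) $(R^i_t)_{ij}=(R^j_t)_{ij}$.

*Then the game (1)–(2) is potential, with potential function*

$$
\Pi(\gamma)=\mathbb E\Big[\sum_{t=1}^{t_f}y_t^\top Q_ty_t+\sum_{t=0}^{t_f-1}u_t^\top R_tu_t\Big].
$$

**Proof.** Since $(Q^j_t)_{ij}=((Q_t)_{ji})^\top$, condition (C1) says that $Q_t$ is symmetric for $t\ge1$. Likewise, (C2) says that $R_t$ is symmetric.

Fix $x_0$, let agent $i$ alone deviate, and mark the new trajectory with hats. By (1), $y_t-\hat y_t$ vanishes outside block $i$, so $(y_t-\hat y_t)^\top$ multiplies only the $i$th block row of a matrix. Hence, for $t\ge1$,

$$
\begin{aligned}
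y_t^\top Q^i_ty_t-\hat y_t^\top Q^i_t\hat y_t
&=(y_t-\hat y_t)^\top Q^i_t\,(y_t+\hat y_t)\\
&=(y_t-\hat y_t)^\top Q_t\,(y_t+\hat y_t)
=y_t^\top Q_ty_t-\hat y_t^\top Q_t\hat y_t .
\end{aligned}
$$

The same holds with $u,R$ in place of $y,Q$ for $0\le t<t_f$. Since $y_0=\hat y_0$, summing over $t$ and taking expectations gives (3). ∎

**Remark 3.** The proof uses (1) only to know that a deviation leaves the other agents' trajectories unchanged. Fixing the noise along with $x_0$ therefore proves the extension to additive noise in [1, Remark 10]. Vector actions, nonlinear local dynamics and local policies with memory are covered as well, provided that second moments are finite.

**Example 1 continued.** For $i\ne j$ we have $(Q^i_t)_{ij}=-w^{ij}_t$ and $(Q^j_t)_{ij}=-w^{ji}_t$, and the action weights are diagonal. Symmetric weights thus give a potential game.

**Remark 4.** Propositions 11 and 12 of [1] also assert that $Q_t$ is positive semidefinite and that a Nash equilibrium exists. These assertions need a further hypothesis. Take $N=2$, $t_f=1$, scalar states, $A^i=i$, $b^i=x^i_0=1$, and

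$$
J^1=(x^1_1+2x^2_1)^2+(u^1_0)^2,\qquad J^2=(2x^1_1+x^2_1)^2+(u^2_0)^2 .
$$

Conditions (C1), (C2) and the sign conditions of [1] hold, but $Q_1=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ is indefinite. The agents' first-order conditions are $2(u^1_0+u^2_0)=-5$ and $2(u^1_0+u^2_0)=-4$, so there is no equilibrium.

## 4 Necessary and sufficient conditions

### 4.1 A test on coefficients

All losses in this section are polynomials in $\gamma$. For a polynomial $F$ and $i\ne j$, define its *mixed part* by

$$
[F]_{ij}=F-F|_{\gamma^i=0}-F|_{\gamma^j=0}+F|_{\gamma^i=0,\ \gamma^j=0}.
$$

This is the sum of the terms of $F$ that contain both an entry of $\gamma^i$ and an entry of $\gamma^j$. The next lemma is a polynomial form of known characterizations of potential games [2, 3, 4].

**Lemma 5.** *A game with polynomial losses is potential if and only if $[J^i-J^j]_{ij}=0$ for all $i\ne j$.*

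**Proof.** If $\Pi$ is a potential, then $J^i-J^j=(J^i-\Pi)-(J^j-\Pi)$. The first term is independent of $\gamma^i$ and the second of $\gamma^j$, so the four-term sum above vanishes.

Conversely, the condition says that each nonconstant monomial has the same coefficient in the losses of all agents whose variables it contains. Give it that coefficient in $\Pi$. Then $J^i-\Pi$ contains no entry of $\gamma^i$, which gives (3). ∎

### 4.2 Decoupled dynamics and information structure

Write $u^i=(u^i_0,\dots,u^i_{t_f-1})^\top$. Then $x^i_t=(A^i)^tx^i_0+G^i_tu^i$, where

$$
G^i_t=\big[(A^i)^{t-1}b^i,\ \dots,\ A^ib^i,\ b^i,\ 0,\ \dots,\ 0\big]\in\mathbb R^{n^i\times t_f}.
$$

For a pair $i\neq j$, let $D_t=(Q^i_t-Q^j_t)_{ij}$ and $r_t=(R^i_t-R^j_t)_{ij}$, and define

$$
H^{ij}=\operatorname{diag}(r_0,\dots,r_{t_f-1})+\sum_{t=1}^{t_f}(G^i_t)^\top D_tG^j_t,
\qquad
\Sigma^{ij}=\mathbb E\big[x^i_0(x^j_0)^\top\big]. \tag{4}
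$$

**Theorem 6.** *Assume that $b^i\ne0$ for all $i$. The game (1)–(2) is potential if and only if, for every pair $i\ne j$, we have $\Sigma^{ij}=0$ or $H^{ij}=0$.*

Conditions (C1) and (C2) make every summand of $H^{ij}$ vanish. The theorem shows that only the sum matters.

**Proof.** By (1), $u^i=L^ix^i_0$, where the matrix $L^i\in\mathbb R^{t_f\times n^i}$ depends only on $\gamma^i$ and vanishes at $\gamma^i=0$. The only terms of $J^i-J^j$ that can depend on both $\gamma^i$ and $\gamma^j$ are the expectations of $2(y^i_t)^\top D_ty^j_t$ and $2r_tu^i_tu^j_t$. Therefore

$$
[J^i-J^j]_{ij}=2\,\mathbb E\big[(x^i_0)^\top(L^i)^\top H^{ij}L^jx^j_0\big]. \tag{5}
$$

This is zero if $H^{ij}=0$ or $\Sigma^{ij}=0$, so Lemma 5 gives sufficiency.

For necessity, we first show that the matrices $L^i$ span $\mathbb R^{t_f\times n^i}$ as $\gamma^i$ varies. Drop the index $i$. Row $t$ of $L$ is $-k_t\Phi_t$, where $\Phi_0=I$ and $\Phi_t=(A-bk_{t-1})\cdots(A-bk_0)$. With all later gains zero, changing $k_t$ from $0$ to $-c$ changes $L$ by $e_tc\Phi_t$.

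It thus suffices to show that the rows $c\Phi_t$ span all row vectors. Equivalently, no $x\neq0$ should satisfy $\Phi_tx=0$ for all gains. Now if $x\ne0$, then $(A-bk)x\ne0$ for some $k$: take $k=0$ if $Ax\ne0$, and $k=x^\top$ otherwise. Applying this $t$ times proves the spanning claim.

If the game is potential, (5) vanishes for all gains. By bilinearity, it vanishes for all matrices $L^i,L^j$. Taking $L^i=e_sv^\top$ and $L^j=e_tw^\top$ gives

$$
(e_s^\top H^{ij}e_t)\,(v^\top\Sigma^{ij}w)=0
$$

for all $s,t,v,w$. Hence $H^{ij}=0$ or $\Sigma^{ij}=0$. ∎

The condition is simplest when $A^i,A^j,b^i,b^j$ are nonzero scalars. For $t\ge1$, the $(0,t)$ entry of $H^{ij}$ is then

$$
b^ib^j\sum_{\tau=t+1}^{t_f}(A^i)^{\tau-1}(A^j)^{\tau-1-t}D_\tau .
$$

Setting these entries to zero for $t=t_f-1,\dots,1$ gives $D_{t_f}=\dots=D_2=0$ in turn, after which $H^{ij}$ is diagonal. Thus $H^{ij}=0$ if and only if

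$$
r_0+b^ib^jD_1=0,\qquad D_{t+1}=r_t=0\quad(1\le t<t_f). \tag{6}
$$

In particular, (C1) and (C2) are not necessary, as noted in [1]. For example, take $N=2$, $A^i=b^i=1$, $Q^1_1=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $R^1_0=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, with all other weight matrices equal to the identity. Both conditions fail, but (6) holds.

**Example 1 continued.** Here every $r_t$ is zero. The formation game is therefore potential exactly when $w^{ij}_t=w^{ji}_t$ for all $t\ge1$ and all pairs with $\mathbb E[x^i_0x^j_0]\ne0$.

### 4.3 Coupled dynamics

Now let two agents share a scalar state $x_{t+1}=ax_t+b^1u^1_t+b^2u^2_t$, with losses (2) and $d_t=0$. In the *open-loop* game, agent $i$ chooses $u^i\in\mathbb R^{t_f}$. Under *full-state feedback*, it chooses gains $K^i_t$ and plays $u^i_t=-K^i_tx_t$. Put $D_t=Q^1_t-Q^2_t$, $S_t=R^1_t-R^2_t$ and $r_t=(S_t)_{12}$.

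The following is [1, Proposition 5], with the nondegeneracy assumptions used in its proof stated explicitly.

**Proposition 7.** *Assume that $ab^1b^2\ne0$, and take $(i,j)=(1,2)$ in (6).*

*(a) The open-loop game is potential if and only if (6) holds.*

*(b) If $\mathbb E[x_0^2]>0$, the full-state feedback game is potential if and only if (6) holds and $S_t=0$ for $1\le t<t_f$.*

**Proof.** (a) Define $G^i_t$ and $H^{12}$ as above, with $A^1=A^2=a$. Then $x_t=a^tx_0+G^1_tu^1+G^2_tu^2$, so $[J^1-J^2]_{12}=2(u^1)^\top H^{12}u^2$. By Lemma 5, the game is potential exactly when $H^{12}=0$, which is (6).

(b) Write $K_t=(K^1_t,K^2_t)^\top$ and $b=(b^1,b^2)^\top$. Then $J^1-J^2=p_0\,\mathbb E[x_0^2]$, where

$$
p_{t_f}=D_{t_f},\qquad p_t=D_t+K_t^\top S_tK_t+(a-b^\top K_t)^2p_{t+1}.
$$

The polynomial $p_{t+1}$ involves only gains after time $t$. The terms of $p_0$ divisible by $K^1_0K^2_0$ therefore sum to $2(r_0+b^1b^2p_1)K^1_0K^2_0$. If the game is potential, Lemma 5 forces $r_0+b^1b^2p_1=0$, so $p_1$ is constant.

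Whenever $p_t$ is constant and $t<t_f$, its part linear in $K_t$, namely $-2a(b^\top K_t)p_{t+1}$, vanishes. This gives $p_{t+1}=0$, and then $S_t=0$ and $p_t=D_t$. Induction from $t=1$ yields all the stated conditions.

Conversely, these conditions give $p_1=D_1$. The mixed part of $p_0$ is then $2(r_0+b^1b^2D_1)K^1_0K^2_0=0$, and Lemma 5 applies. ∎

## 5 Conclusion

Conditions (C1) and (C2) say that the matrices assembled from the agents' own block rows are symmetric. A unilateral deviation involves only one block row, so a difference of squares proves the main theorem of [1]. Comparing coefficients gives the exact conditions, both for decoupled games and for scalar games with a shared state. Our necessity results concern noise-free dynamics over a finite horizon, and extending them to noisy or infinite-horizon games is a natural next step.
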